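# A Build-Up Interior Method for Degenerate Linear Programs: Look-Ahead Form

Claude

*Autonomous unpublished manuscript*

Key words: linear programming, interior method, affine scaling, degeneracy, constraint reduction.

Abbreviated title: A Look-Ahead Build-Up Method for LP

## Abstract

We study the *build-up* affine scaling method of Dantzig and Ye for a linear program with $m$ equations. Each of its steps uses an ellipsoid formed from a working set of dual constraints. Their convergence theorem allows any rule for starting the working set, but it requires primal and dual nondegeneracy. We show that on a degenerate problem the method can converge to a non-optimal vertex, already for $m=3$, and we repair it by changing the blocking test.

The original method enlarges the working set when a constraint blocks the step to the boundary of the ellipsoid. The *look-ahead* form also enlarges it when a previously used constraint cuts off a step $\lambda$ times as long. Here $\lambda\le\sqrt{k-1}$, and $k$ is the size of the working set. We assume only full row rank, a nonzero right-hand side, a strictly feasible dual starting point and a feasible primal. For every starting rule, with the unit step or with a step two-thirds of the way to the boundary, the dual iterates converge linearly to an optimal solution. An added finishing test delivers exact optimal primal and dual solutions after finitely many iterations.

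The look-ahead factor is nearly the smallest possible. For every $m\ge4$ and every fixed step no longer than the unit step, there is a problem on which $k=m$ throughout and the factor $\sqrt{k-3}$ leads to a non-optimal vertex. We also show that the unmodified method reaches an optimum whenever the constraints tight at its limit are linearly independent.

## 1. Steps of the Build-Up Algorithm

Let $A\in R^{m\times n}$ have columns $a_1,\dots,a_n$, let $b\in R^m$ be a column vector, and let $c\in R^n$ be a row vector. Consider the pair of linear programs

$$(\mathcal P)\qquad \text{minimize } cx\quad\text{subject to}\quad Ax=b,\ x\ge0, \tag{1.1}$$

$$(\mathcal D)\qquad \text{maximize } yb\quad\text{subject to}\quad u=c-yA\ge0. \tag{1.2}$$

The row vector $y$ is *interior* if $u>0$. Feasible $x$ and $y$ are both optimal exactly when $u_jx_j=0$ for all $j$.

A *working set* is a set $\beta$ of indices whose columns $A_\beta$ have rank $m$. Given an interior $y$ and a working set $\beta$, put $D=\mathrm{Diag}(u_\beta)$ and

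$$H=A_\beta D^{-2}A_\beta^T,\qquad \Delta=b^TH^{-1},\qquad \gamma=(\Delta b)^{1/2},\qquad d=\Delta/\gamma. \tag{2.1}$$

The point $y+d$ maximizes the dual objective over the ellipsoid $\{y':\|(y'-y)A_\beta D^{-1}\|\le1\}$. The relative decreases of the slacks along $d$, and the primal estimate, are

$$v_j=da_j/u_j\quad(j=1,\dots,n), \tag{2.2}$$

$$x_j=\gamma v_j/u_j\quad(j\in\beta),\qquad x_j=0\quad(j\notin\beta). \tag{2.3}$$

Substitution gives

$$Ax=b,\qquad db=\gamma,\qquad \sum_{j\in\beta}v_j^2=1. \tag{2.4}$$

Conversely, suppose a row vector $d$, with $v$ defined by (2.2), satisfies

$$\sum_{j\in\beta}v_j^2=1\quad\text{and}\quad\sum_{j\in\beta}v_ja_j/u_j=\kappa b\ \text{ for some }\kappa>0. \tag{2.5}$$

Then $Hd^T=\kappa b$ and $dHd^T=1$, so $d$ is the direction (2.1).

Dikin's algorithm [4] always takes $\beta=\{1,\dots,n\}$. The algorithm of Dantzig and Ye [2] starts each major iteration $t$ with $m$ independent columns chosen by some rule, for example those with the smallest slacks. A constraint $j\notin\beta$ *blocks* if $v_j\ge1$. Each minor cycle adds the first blocking constraint to $\beta$ and recomputes $d$. When no constraint blocks, the algorithm moves to

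$$y^{t+1}=y^t+\alpha_td^t,\qquad u_j^{t+1}=u_j^t(1-\alpha_tv_j^t), \tag{2.6}$$

with the *unit step* $\alpha_t=1$. A superscript $t$ on $\beta,d,v,x$, and a subscript $t$ on $\gamma$, will refer to the final working set of iteration $t$.

The detailed program in [2] has one more operation, which we call the *edge search*. Before the first ellipsoid is formed, it adds the first constraint met along the improving edge direction that relaxes the starting constraint with the most negative multiplier. Our convergence theorems allow any starting set, so they hold with or without it. Our counterexamples also hold with or without it.

## 2. Motivation for the Look-Ahead Algorithm

Theorems 6 and 7 of [2] assume that every $m$ columns of $A$ are independent, that every primal basic solution is nondegenerate, and that every feasible dual basic solution is nondegenerate. They give convergence for any starting rule, and finite termination for three particular rules.

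For Dikin's algorithm such assumptions have long been known to be unnecessary. Dikin's own proof needs only one kind of nondegeneracy; see Vanderbei and Lagarias [15]. Tseng and Luo [12] proved linear convergence of the iterates to some limit on every problem with a finite optimum. Tsuchiya [13] introduced a local Karmarkar potential and proved that the limit is optimal for $\alpha=1/8$. Tsuchiya and Muramatsu [14] proved the same for steps up to two-thirds of the way to the boundary. Mascarenhas [7] showed that the fraction $0.999$ can fail. In all of this work every constraint is used at every iteration.

Methods that use only some of the constraints have developed along two other lines. Ye [17], den Hertog, Roos and Terlaky [3], and Atkinson and Vaidya [1] obtain polynomial bounds by working with a potential function or with centers, and their own criteria decide which constraints are retained. Tits, Absil and Woessner [11], Winternitz, Nicholls, Tits and O'Leary [16], and Laiu and Tits [6] analyze constraint-reduced primal-dual methods. They place conditions on the selection rule and assume linear independence of tight constraints. We know of no earlier optimality theorem for affine scaling that allows both degeneracy and a working set restarted by an arbitrary rule.

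One might expect the results for Dikin's algorithm to carry over to the build-up algorithm. They do not. Consider

$$\begin{aligned}
\text{maximize}\quad&y_3-y_1-y_2\\
\text{subject to}\quad&u_1=60y_1+323y_2+570y_3\ge0,&&u_4=323y_1+60y_2+570y_3\ge0,\\
&u_2=60y_1+95y_2\ge0,&&u_5=95y_1+60y_2\ge0,\\
&u_3=60y_1+76y_2\ge0,&&u_6=76y_1+60y_2\ge0,\\
&u_7=100-y_3\ge0.
\end{aligned}\tag{3.1}$$

Since $u_3+u_6\ge0$ forces $y_1+y_2\ge0$, the optimal value is $100$, attained at $(0,0,100)$. Two interior points and their slacks are

$$\begin{aligned}
y^1&=(1,0,0),&u^1&=(60,\,60,\,60,\,323,\,95,\,76,\,100),\\
y^2&=(0,\tfrac4{19},0),&u^2&=(68,\,20,\,16,\,\tfrac{240}{19},\,\tfrac{240}{19},\,\tfrac{240}{19},\,100).
\end{aligned}\tag{3.2}$$

At $y^1$ the smallest-slack rule selects $\beta=\{1,2,3\}$. For $d=y^2-y^1$ we have $v_\beta=(-2,10,11)/15$, a unit vector, and $-2a_1+10a_2+11a_3=1140\,b$. By (2.5), $d$ is the build-up direction. Nothing blocks it, because $y^2$ is interior. An edge search would follow $(0,0,1)$ and add constraint 7; since $v_7=0$, (2.5) shows that $d$ would be unchanged.

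The first six constraints are homogeneous, and the problem is symmetric in $y_1$ and $y_2$. The same step therefore repeats with these two coordinates exchanged and scaled by $4/19$, and so on forever. The iterates converge to the vertex $0$, whose objective value is $0$. The use of symmetry and homogeneity to produce such an orbit is borrowed from Mascarenhas [7], although in his example the failure comes from the step length.

In (3.1), constraints that have been dropped lose slack faster than the objective approaches its limit. The main idea of this paper is that a longer ratio test prevents this. The test needs no knowledge of the limit, and it is needed only for constraints that have been used before.

Section 3 shows what remains true of the unmodified algorithm. Section 4 states the look-ahead algorithm. Section 5 proves the main results, Theorems 3 and 4. Section 6 shows that the test cannot be shortened appreciably, and Section 7 bounds the eventual number of minor cycles under the smallest-slack rule.

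## 3. Proof of Convergence of the Build-Up Iterates

**Assumptions:**

(H0) $A$ has rank $m$, and $b\ne0$.

(H1) An interior point $y^1$ is given.

(H2) $(\mathcal P)$ is feasible.

These hold throughout the paper. Fix $\alpha_0\in(0,2/3]$. By a *run* we mean any infinite sequence of interior points generated by (2.1)–(2.6) with arbitrary working sets $\beta^t$ and steps $\alpha_t\ge\alpha_0$. Constants in $O(\cdot)$ may depend on the problem and the run, but not on $t$.

**Theorem 1.** In every run, $y^t$ converges to a feasible point $\bar y$. Put

$$J=\{j:\bar ya_j=c_j\},\qquad P_t=\beta^t\cap J,\qquad g_t=(\bar y-y^t)b>0. \tag{4.1}$$

Then $\|\bar y-y^t\|=O(g_t)$, the sequence $x^t$ is bounded, $x_j^t\to0$ for $j\notin J$, and for large $t$

$$\frac{g_{t+1}}{g_t}\le1-(1-\epsilon_t)\frac{\alpha_t}{|P_t|^{1/2}},\qquad\text{where }\epsilon_t\to0. \tag{4.2}$$

The proof uses two lemmas. The first is classical for the full working set (see [12] and [15]). We include its short proof to show that the constant does not depend on $\beta$.

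**Lemma 1.1.** There is a constant $C$, depending only on $A$ and $b$, such that $\|d\|\le C\gamma$ and $\|x\|\le C$ for every interior point and every working set.

**Proof of Lemma 1.1.** For $I\subset\beta$ write $\pi_I=\prod_{j\in I}u_j^{-2}$. When $|I|=m-1$, define the row vector $n_I$ by $n_Iw=\det[w,A_I]$ for all $w\in R^m$. Apply the Cauchy–Binet formula to both determinants in $\det(H+ww^T)=\det H+w^T(\operatorname{adj}H)w$. This gives $\operatorname{adj}H=\sum_I\pi_In_I^Tn_I$, and hence

$$(\det H)\,\Delta=\sum_I\pi_I(n_Ib)\,n_I,\qquad(\det H)\,\Delta b=\sum_I\pi_I(n_Ib)^2. \tag{5.1}$$

Thus $d/\gamma=\Delta/(\Delta b)$ is a convex combination of the vectors $n_I/(n_Ib)$ with $n_Ib\neq0$. These belong to a finite set determined by $A$ and $b$.

Next, $x_j=\Delta a_j/u_j^2$ for $j\in\beta$. By (5.1) and Cramer's rule,

$$(\det H)\,x=\sum_B\pi_B(\det A_B)^2x^B, \tag{5.2}$$

where $B$ ranges over the bases contained in $\beta$, and $x^B$ is the basic solution of $Ax=b$ for $B$. The coefficients sum to $\det H$, so $x$ is a convex combination of basic solutions. Q.E.D.

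By (H2) the increasing sequence $y^tb$ is bounded, so $\sum_t\alpha_t\gamma_t<\infty$. Lemma 1.1 now shows that $y^t$ has a limit $\bar y$, and that

$$\|\bar y-y^t\|\le C\sum_{s\ge t}\alpha_s\gamma_s=Cg_t,\qquad\sum_t\gamma_t<\infty. \tag{5.3}$$

**Lemma 1.2.** For $j\notin J$ we have $v_j^t=O(\gamma_t)$ and $x_j^t=O(\gamma_t^2)$. Moreover,

$$\gamma_t\sum_{j\in P_t}v_j^t=g_t\big(1+O(\gamma_t^2)\big), \tag{6.1}$$

$$\gamma_t\sum_{j\in P_t}v_j^t(1-\alpha_tv_j^t)=g_{t+1}\big(1+O(\gamma_t^2)\big). \tag{6.2}$$

**Proof of Lemma 1.2.** For $j\notin J$ the slack $u_j^t$ is bounded away from zero. The first assertion therefore follows from Lemma 1.1, (2.2) and (2.3). Since $b=Ax^t$, every row vector $w$ satisfies

$$wb=\gamma_t\sum_{j\in P_t}v_j^t\,\frac{wa_j}{u_j^t}+O(\gamma_t^2\|w\|). \tag{6.3}$$

For $w=\bar y-y^t$ we have $wb=g_t$, $\|w\|\le Cg_t$, and $wa_j=u_j^t$ for $j\in J$. This gives (6.1). For $w=\bar y-y^{t+1}$ we have $wb=g_{t+1}$, $\|w\|\le Cg_{t+1}$, and $wa_j=u_j^t(1-\alpha_tv_j^t)$ for $j\in J$. This gives (6.2). Q.E.D.

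**Proof of Theorem 1.** Only (4.2) remains. For large $t$ the sum in (6.1) is positive, and by (2.4) it is at most $|P_t|^{1/2}$. Hence $\gamma_t/g_t\ge(1-O(\gamma_t^2))/|P_t|^{1/2}$. Now use $g_{t+1}=g_t-\alpha_t\gamma_t$. Q.E.D.

We record two consequences of (5.3) and (6.1):

$$g_t=O(\gamma_t),\qquad u_j^t=O(g_t)\quad(j\in J). \tag{6.4}$$

Also, any cluster point $\bar x$ of $x^t$ satisfies $A\bar x=b$ and vanishes outside $J$. So if such a point is nonnegative, then $\bar x$ and $\bar y$ are both optimal.

**Theorem 2.** If, in a run, the columns $a_j$, $j\in J$, are linearly independent, then $\bar y$ is optimal and $x^t$ converges to an optimal solution of $(\mathcal P)$.

**Proof of Theorem 2.** We have $A_Jx_J^t\to b$, so independence implies that $x^t$ has a limit $\bar x$. Suppose $\bar x_j<0$ for some $j\in J$. Then $v_j^t<0$ for all large $t$, so the positive sequence $u_j^t$ is eventually increasing. This contradicts $u_j^t\to0$. Hence $\bar x\ge0$. Q.E.D.

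The hypothesis of Theorem 2 holds if every vertex of $(\mathcal D)$ is nondegenerate, because every face contains a vertex. In that case $|P_t|\le m$, and (4.2) with $\alpha_t=1$ is the asymptotic ratio $1-1/\sqrt m$ of [2]. Thus two of the three assumptions recalled in Section 2 can be discarded without any change to the steps. Example (3.1) shows that the third cannot be discarded along with them.

## 4. The Look-Ahead Affine Scaling Algorithm

A constraint is *marked* if it belonged to the working set of an earlier major iteration. The algorithm has five subroutines. The first is

**choose-starting-columns:**

> Let $\beta$ be any working set. The choice may depend on the whole history.

The second subroutine is

**solve-ellipsoid-$(y^t,\beta)$:**

> Compute $\gamma,d,v,x$ by (2.1)–(2.3). With $k=|\beta|$, set
> $$\lambda:=\min\Big\{\sum_{j\in\beta}|v_j|,\ (k-1)^{1/2}\Big\}. \tag{7.1}$$

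The third subroutine is

**find-blocking-constraint-$(s)$:**

> An index $j\notin\beta$ blocks if
> $$v_j\ge1,\qquad\text{or}\qquad j\text{ is marked and }\lambda v_j>1. \tag{7.2}$$
> Let $s$ be a blocking index with the largest $v_j$. If there is none, set $s:=0$.

The second condition in (7.2) says that $y^t+\lambda d$ violates constraint $j$. It is the only change to the minor cycles of [2]. It uses the numbers $v_j$ that the ordinary ratio test already computes, and adding a constraint is still a rank-one change of $H$.

The fourth subroutine is

**choose-step:**

> Choose any $\alpha_t\ge\alpha_0$ such that $y^t+\alpha_td$ is interior and
> $$\alpha_t\le1\qquad\text{or}\qquad\alpha_t\max_{j\in\beta}v_j\le2/3. \tag{7.3}$$

The fifth subroutine replaces the test in [2] of whether the starting basis is optimal. Projecting onto a guessed optimal face is an idea of Ye [18] and of Mehrotra and Ye [8].

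**try-to-finish:**

> 1. Set $J_t:=\{j:u_j^t\le\gamma_t^{1/2}\}$ and $b^t:=\sum_{j\in J_t}\max(x_j^t,0)\,a_j$.
> 2. Eliminate linear dependences from this sum, as in the proof of Carathéodory's theorem. This gives a set $B\subset J_t$ with independent columns such that $b^t$ is a nonnegative combination of them.
> 3. If possible, solve $A_B\hat x_B=b$, and put $\hat x_j:=0$ for $j\notin B$.
> 4. If $\{y:ya_j=c_j,\ j\in J_t\}$ is nonempty, let $\hat y$ be its nearest point to $y^t$.
> 5. If $\hat x$ and $\hat y$ both exist and are feasible, output them and stop.

Any pair output in this way is complementary and hence optimal. The subroutine has no effect on the iterates.

The subroutines are combined in the following **Main Program**.

> **Input:** an interior point $y^1$;
> **Initialize** $t:=1$, with no constraint marked;
> **repeat**
> &emsp; *choose-starting-columns*;
> &emsp; **repeat**
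> &emsp;&emsp; *solve-ellipsoid*-$(y^t,\beta)$;
> &emsp;&emsp; *find-blocking-constraint*-$(s)$;
> &emsp;&emsp; **if** $s>0$ **then** $\beta:=\beta\cup\{s\}$;
> &emsp; **until** $s=0$ (end of the minor cycles);
> &emsp; **if** $v_j=1$ for some $j\in\beta$ **then** output $(x,\ y^t+d)$ and stop;
> &emsp; *try-to-finish*;
> &emsp; *choose-step*;
> &emsp; $y^{t+1}:=y^t+\alpha_td$; mark every $j\in\beta$; $t:=t+1$;
> **until** stopped.

Every operation is well defined. At most $n-m$ constraints are added in a major iteration. When the minor cycles end, $v_j<1$ outside $\beta$, and $v_j\le1$ inside $\beta$ by (2.4).

If $v_j=1$ for some $j\in\beta$, the other components of $v_\beta$ vanish. Then $x\ge0$, the point $y^t+d$ is feasible, and the two are complementary, so the output is optimal.

Otherwise all $v_j<1$, and the unit step is admissible. So is the step two-thirds of the way to the boundary, $\alpha_t=2/(3\max_jv_j)$, where the maximum is positive by (H2).

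## 5. Proof of Finite Convergence of the Look-Ahead Algorithm

**Theorem 3.** Assume (H0)–(H2), and execute the look-ahead algorithm without *try-to-finish*, using any starting rule and any admissible steps. Then it either stops with optimal solutions or generates a run with the following properties.

(a) The iterates $y^t$ converge, at the rate (4.2), to an optimal solution of $(\mathcal D)$. A subsequence of $x^t$ converges to an optimal solution of $(\mathcal P)$.

(b) If $\lambda=\sum_{j\in\beta}|v_j|$ is used in place of (7.1), and every step satisfies the second condition in (7.3), then in addition every cluster point of $x^t$ is optimal.

We use Tsuchiya's local potential [13], taken over the tight constraints that recur in the working sets. Lemma 3.1 controls the terms belonging to the current working set, and Lemma 3.2 controls the others. Part (i) of Lemma 3.1 is a form of the estimate behind the two-thirds theorem [14]; see also Monteiro, Tsuchiya and Wang [9] and Saigal [10]. Part (ii) is needed for the unit step.

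**Lemma 3.1.** Let $z_1,\dots,z_p<1$, and put $S=\sum z_j$ and $Q=\sum z_j^2$. Suppose $S>0$ and $\mu=Q/S<1$. Define

$$F=\sum_{j=1}^p\log\frac{1-z_j}{1-\mu}. \tag{8.1}$$

(i) If all $z_j\le2/3$, then $F\ge0$. If moreover some $z_j\le0$, then $F\ge\mu$.

(ii) If $Q\le1$ and some $z_j\le0$, then $F\ge\mu/2$.

**Proof of Lemma 3.1.** Put $L=-\log(1-\mu)\ge\mu$ and $r=\max_jz_j$. If $r\le\mu$, every term of $F$ is nonnegative, and a term with $z_j\le0$ is at least $L$. Both parts follow in this case, so assume $\mu<r$.

*Part (i).* Since $\sum z_j(z_j-\mu)=0$, we have $F=\sum f(z_j)$, where

$$f(z)=\log\frac{1-z}{1-\mu}+\frac{z(z-\mu)}{\mu(1-\mu)},\qquad f'(z)=\frac{(z-\mu)(2-\mu-2z)}{\mu(1-\mu)(1-z)}. \tag{8.2}$$

Here $\mu<2/3$, so $2-\mu-2z>0$ for $z\le2/3$. Thus $f$ decreases up to $\mu$ and increases on $[\mu,2/3]$. It follows that $f(z_j)\ge f(\mu)=0$ for all $j$, and that $f(z_j)\ge f(0)=L$ when $z_j\le0$.

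*Part (ii).* Put $e=r-\mu$. Since $S=Q/\mu>r$, there is a second positive component, so $Q>r^2$. Remove the component $r$ and one nonpositive component. The Cauchy–Schwarz inequality applied to the rest gives $(S-r)^2\le(p-2)(Q-r^2)$. Therefore

$$p\ge2+\frac{(S-r)^2}{Q-r^2}=1+\frac{S^2}{Q}+\frac{(rS-Q)^2}{Q(Q-r^2)}\ge1+\frac{Q}{\mu^2}+\frac{e^2}{\mu^2(1-r^2)}. \tag{8.3}$$

The last step uses $rS-Q=Qe/\mu$ and $Q\le1$.

For $z<1$ write $-\log(1-z)=z+z^2\psi(z)$, where $\psi(z)=\int_0^1s(1-sz)^{-1}ds$. Then

$$0\le\psi'(z)\le\int_0^1(1-sz)^{-2}ds=\frac1{1-z}. \tag{8.4}$$

Hence $F\ge pL-S-Q\psi(r)$. Insert (8.3), and use $QL/\mu^2-S=Q\psi(\mu)$:

$$F\ge L+\frac{Le^2}{\mu^2(1-r^2)}-Q\big(\psi(r)-\psi(\mu)\big). \tag{8.5}$$

By (8.4) and $Q\le1$, the last product is at most $\log((1-\mu)/(1-r))$. Also,

$$\log\frac{1-\mu}{1-r}-L=\log\frac{(1-\mu)^2}{1-r}\le\frac{(1-\mu)^2}{1-r}-1=\frac{e^2}{1-r}+e-\mu. \tag{8.6}$$

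Consequently

$$F\ge\frac{L/\mu^2-1-r}{1-r^2}\,e^2-e+\mu. \tag{8.7}$$

The coefficient of $e^2$ is at least $1/(2\mu)$. Indeed, using $r^2-2\mu r\ge-\mu^2$ and the first four terms of the power series for $L$,

$$\frac{2L}{\mu}-2\mu(1+r)-(1-r^2)\ge1-\mu-\frac{\mu^2}3+\frac{\mu^3}2=(1-\mu)\Big(1-\frac{\mu^2}3\Big)+\frac{\mu^3}6>0. \tag{8.8}$$

Thus $F\ge e^2/(2\mu)-e+\mu=(e-\mu)^2/(2\mu)+\mu/2\ge\mu/2$. Q.E.D.

For a run, define

$$\sigma_t=\sum_{j\in P_t}v_j^t,\qquad q_t=\sum_{j\in P_t}(v_j^t)^2,\qquad\mu_t=\alpha_tq_t/\sigma_t. \tag{9.1}$$

By Lemma 1.2, $q_t\to1$, and for large $t$ we have $\sigma_t>0$ and

$$1-\mu_t=\frac{g_{t+1}}{g_t}\big(1+O(\gamma_t^2)\big)>0. \tag{9.2}$$

Since $\sigma_t\le(nq_t)^{1/2}$, we also have, for large $t$,

$$\mu_t\ge\mu_*:=\alpha_0/(2\sqrt n). \tag{9.3}$$

**Lemma 3.2.** For all large $t$:

(i) $\sum_{j\in\beta^t}|v_j^t|\ge\sigma_t/q_t$.

(ii) If $v_j^t\le0$ for some $j\in P_t$, then $(|\beta^t|-1)^{1/2}\ge\sigma_t/q_t$.

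**Proof of Lemma 3.2.** We omit the index $t$. Let $V=\sum_{j\in\beta}|v_j|$, so that $V\le\sqrt n$. Let $E$ be the sum, and $\eta$ the maximum, of $|v_j|$ over $\beta\setminus P$; both are zero if this set is empty. Then $V\ge\sigma+E$ and $1-q\le\eta E$. Hence

$$Vq=V-V(1-q)\ge\sigma+E(1-\sqrt n\,\eta). \tag{9.4}$$

Since $\eta\to0$ by Lemma 1.2, (i) follows.

In case (ii), at most $|P|-1$ of the components in $P$ are positive. Therefore $\sigma^2\le(|P|-1)q$, that is, $(\sigma/q)^2\le(|P|-1)/q$. If $P=\beta$, then $q=1$ and we are done. Otherwise $|P|-1\le|\beta|-2$, and $(|\beta|-2)/q\le|\beta|-1$ as soon as $q\ge1-1/n$. Q.E.D.

**Proof of Theorem 3.** Suppose the algorithm does not stop, so that Theorem 1 applies. Let $W$ be the set of $j\in J$ that belong to $\beta^t$ for infinitely many $t$. For all large $t$, we have $P_t\subset W$ and every member of $W$ is marked. Define

$$\Psi_t=\sum_{j\in W}\log(u_j^t/g_t). \tag{10.1}$$

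By (6.4), $\Psi_t$ is bounded above. By (2.6) and (9.2),

$$\Psi_{t+1}-\Psi_t=\sum_{j\in P_t}\log\frac{1-\alpha_tv_j^t}{1-\mu_t}+\sum_{j\in W\setminus P_t}\log\frac{1-\alpha_tv_j^t}{1-\mu_t}+O(\gamma_t^2). \tag{10.2}$$

Call $t$ *deficient* if $v_j^t<0$ for some $j\in P_t$. Consider a large deficient $t$.

The first sum in (10.2) is the quantity $F$ of Lemma 3.1 for $z_j=\alpha_tv_j^t$, $j\in P_t$, and $\mu=\mu_t$. All $z_j<1$, because $y^{t+1}$ is interior. By (7.3), either $\sum z_j^2\le1$ or all $z_j\le2/3$. So the first sum is at least $\mu_t/2$.

Each index $j$ in the second sum is marked and lies outside $\beta^t$. It did not block, so $\lambda v_j^t\le1$. Lemma 3.2 gives $\lambda\ge\sigma_t/q_t$, and therefore $\alpha_tv_j^t\le\mu_t$. So every term of the second sum is nonnegative. By (9.3),

$$\Psi_{t+1}-\Psi_t\ge\mu_*/2-O(\gamma_t^2)\qquad\text{for all large deficient }t. \tag{10.3}$$

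If every large $t$ were deficient, then $\Psi_t\to\infty$, which is impossible. Hence infinitely many $t$ are not deficient. For these $t$ we have $x_j^t\ge0$ for all $j\in J$, and by Theorem 1 the other components tend to zero. The bounded sequence $x^t$ therefore has a nonnegative cluster point. By the remark following (6.4), this point and $\bar y$ are optimal. This proves (a).

Under the hypotheses of (b), Lemma 3.1(i) and Lemma 3.2(i) show that both sums in (10.2) are nonnegative for every large $t$, deficient or not. By (5.3), $\sum\gamma_t^2<\infty$. Since $\Psi_t$ is bounded above, (10.3) allows only finitely many deficient $t$. Every cluster point of $x^t$ is then nonnegative, and hence optimal. Q.E.D.

The proof uses the minor cycles only through their outcome, namely that no index satisfies (7.2). One may therefore add several constraints at once, or use a larger $\lambda$.

**Theorem 4.** Assume (H0)–(H2). For any starting rule and any admissible steps, the look-ahead algorithm stops after finitely many iterations with exact optimal solutions of $(\mathcal P)$ and $(\mathcal D)$. The test *try-to-finish* also succeeds at some finite $t$ in any run of the unmodified algorithm that satisfies the hypothesis of Theorem 2.

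**Proof of Theorem 4.** Suppose the run is infinite and the test never succeeds. By Theorem 3 or Theorem 2, there is a subsequence along which $x^t$ converges to a nonnegative solution of $Ax=b$ that vanishes outside $J$.

For $j\in J$ we have $u_j^t=O(\gamma_t)$ by (6.4), while the other slacks are bounded away from zero. Thus $J_t=J$ for all large $t$. The affine set in step 4 then contains $\bar y$, so $\hat y$ exists and $\|\hat y-y^t\|\le\|\bar y-y^t\|\to0$. The slacks of $\hat y$ are zero on $J$ and, for large $t$, positive elsewhere. So $\hat y$ is feasible.

Along the subsequence, $b^t\to b$. There are finitely many cones $\{A_Bw:w\ge0\}$, and each is closed. Those that do not contain $b$ are therefore at a distance from $b$ that is bounded away from zero. So for large $t$ in the subsequence, the cone found in step 2 contains $b$. Its generators are independent, and hence step 3 returns a nonnegative $\hat x$. The test succeeds, a contradiction. Q.E.D.

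## 6. Length of the Look-Ahead

A look-ahead of $(k-1)^{1/2}$ is always sufficient by Theorem 3. We now show that $(k-1)^{1/2}-(k-1)^{-1/2}$ is not, even if it is applied to all constraints, marked or not. This number exceeds $(k-3)^{1/2}$. The same examples show that shortening the step, which is enough for Dikin's algorithm [13], does not rescue the unmodified build-up algorithm.

**Theorem 5.** Let $m\ge4$, $0<\alpha\le1$, and $R=(m-1)^{1/2}-(m-1)^{-1/2}$; note that $R>1$. There is a problem with $m$ rows and $m(m-1)+1$ columns, satisfying (H0)–(H2), with the following property. Suppose each major iteration starts from the $m$ smallest slacks and takes the step $\alpha_t=\alpha$. Then $Rv_j^t<1$ for every $t$ and every $j$ outside the starting set, so nothing blocks, and $y^t$ converges to a vertex that is not optimal. An edge search enlarges the starting set by one constraint but does not change the iterates.

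**Proof of Theorem 5.** Put $N=m-1$, so that $R=(N-1)/\sqrt N$. For small $\epsilon,\delta\ge0$ let $\omega=((1-\epsilon^2-2\delta^2)/N)^{1/2}$, and define the unit vector $(w_0,\dots,w_N)$ by

$$w_0=-\epsilon,\qquad w_1=\omega+\delta,\qquad w_2=\dots=w_{N-1}=\omega,\qquad w_N=\omega-\delta. \tag{11.1}$$

Set

$$\sigma=\sum_jw_j=N\omega-\epsilon,\qquad\rho=1-\frac\alpha\sigma,\qquad\theta=\Big(\frac{\rho}{1+\alpha\epsilon}\Big)^{1/(N-1)}. \tag{11.2}$$

At $\epsilon=\delta=0$ we have $\rho=1-\alpha/\sqrt N\in(0,1)$, and Bernoulli's inequality gives $\rho\theta=\rho^{N/(N-1)}>1-\alpha/R$. Fix $\epsilon>0$ so small that, at $\delta=0$, we still have

$$0<\rho<1,\qquad\rho\theta>1-\alpha/R. \tag{11.3}$$

We next define functions $f_0,\dots,f_N$ on the integers modulo $N$. For every $j$ let

$$f_j(0)=1,\qquad f_j(1)=(1-\alpha w_j)/\rho. \tag{12.1}$$

For $2\le i\le N-1$ let $f_0(i)=\theta^{i-N}$ and $h(i)=(\sigma+\epsilon f_0(i))/(N\omega)$, and put

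$$f_1(i)=h(i)-\frac{\delta\omega}{w_1},\qquad f_j(i)=h(i)+\delta[i=j]\quad(2\le j\le N-1),\qquad f_N(i)=h(i). \tag{12.2}$$

A bracket equals 1 if the statement in it is true, and 0 otherwise. We claim that

$$\sum_{j=0}^Nw_jf_j(i)=\sigma\qquad\text{for all }i. \tag{12.3}$$

For $i=0$ this is the definition of $\sigma$. For $i=1$ the sum is $(\sigma-\alpha)/\rho=\sigma$. For the other $i$ the terms in $\delta$ cancel, leaving $N\omega h(i)-\epsilon f_0(i)=\sigma$.

By the choice of $\theta$, the formula $f_0(i)=\theta^{i-N}$ holds for all $1\le i\le N$. When $\delta=0$ the functions $f_1,\dots,f_N$ coincide, and by (12.3) they equal $(\sigma+\epsilon f_0)/(\sigma+\epsilon)$. Since $0<\theta<1$, it follows that at $\delta=0$ we have $f_j(i)>1$ and $f_j(i+1)\ge\theta f_j(i)$ for all $j$ and all $i\not\equiv0$. By (11.3) and continuity, we can fix $\delta>0$ so small that $0<\rho<1$ and

$$f_j(i)>1,\qquad\rho\,\frac{f_j(i+1)}{f_j(i)}>1-\frac\alpha R\qquad\text{for all }j\text{ and all }i\not\equiv0. \tag{12.4}$$

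The functions $f_1,\dots,f_N$ are now linearly independent. To see this, suppose $\sum_{j\ge1}\xi_jf_j=0$. Evaluation at $0$ gives $\sum\xi_j=0$. Evaluation at $1$ then gives $\xi_1=\xi_N$, and evaluation at $2\le i\le N-1$ gives $\xi_i=\xi_1\omega/w_1$. All the $\xi_j$ are thus positive multiples of $\xi_1$. Their sum is zero, so they all vanish.

The dual problem has variables $y=(p_0,\dots,p_{N-1},\zeta)$ and is

$$\begin{aligned}
\text{maximize}\quad&yb=\frac\epsilon\sigma\,\zeta-\sum_ip_i\\
\text{subject to}\quad&u_{s,j}=\sum_if_j(i-s)\,p_i+[j=0]\,\zeta\ge0\qquad(s\bmod N,\ \ 0\le j\le N),\\
&u_*=2-\zeta\ge0.
\end{aligned}\tag{13.1}$$

Call the $m$ constraints with a given $s$ a *group*. Each group has rank $m$, because $f_1,\dots,f_N$ are independent and only its member $j=0$ involves $\zeta$. By (12.3), $\sum_jw_ju_{s,j}=-\sigma\,yb$ identically in $y$. In terms of columns,

$$\sum_{j=0}^Nw_ja_{s,j}=\sigma b\qquad\text{for every }s. \tag{13.2}$$

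Summing $u_{s,N}\ge0$ over $s$ gives $\sum p_i\ge0$. The optimal value is therefore $2\epsilon/\sigma>0$, attained at $p=0$, $\zeta=2$. In particular (H2) holds.

Let $y^t$ be the point with $\zeta=0$ and $p_i=\rho^t[i\equiv t]$. Its slacks are

$$u_{s,j}^t=\rho^tf_j(t-s),\qquad u_*^t=2. \tag{13.3}$$

So $y^t$ is interior, and by (12.4) its $m$ smallest slacks are exactly those of the group $s\equiv t$, all equal to $\rho^t$. For $d=(y^{t+1}-y^t)/\alpha$ we have

$$v_{s,j}=\frac1\alpha\Big(1-\rho\,\frac{f_j(t+1-s)}{f_j(t-s)}\Big),\qquad v_*=0. \tag{13.4}$$

For $s\equiv t$ this equals $w_j$, by (12.1). Hence (13.2) and (2.5) show that $d$ is the direction determined by that group. For $s\not\equiv t$, (12.4) gives $v_{s,j}<1/R$. Nothing blocks, and the algorithm moves from $y^t$ to $y^{t+1}$. The limit is the vertex $0$, with objective value $0$, and it is not optimal.

Finally, by (13.2) the multipliers of the starting basis are $w_j/\sigma$. Only the one for $j=0$ is negative, so this basis is not optimal. The edge direction that relaxes this constraint increases $\zeta$ and leaves $p$ fixed, and it meets only the constraint $u_*\ge0$. Since $v_*=0$, adding that constraint preserves (2.5) and leaves $d$ unchanged. Q.E.D.

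## 7. Number of Minor Cycles

The longer test can cause additional minor cycles. Under the smallest-slack rule, their number is eventually bounded by the amount of degeneracy at the limit.

**Theorem 6.** Suppose the look-ahead algorithm generates a run, and each major iteration starts by taking columns in order of increasing slack, skipping dependent ones, until it has $m$. Then for all large $t$ at most $|J|-\operatorname{rank}A_J$ constraints are added. In particular, none is added if the columns of $A_J$ are independent.

**Proof of Theorem 6.** For large $t$ every slack in $J$ is smaller than every slack outside $J$. The starting set therefore contains a maximal independent subset $B$ of $J$. By Theorem 3, $b=A\bar x$ for some $\bar x$ supported on $B$, and only finitely many such $\bar x$ occur. For each working set $\beta\supset B$ met in the minor cycles, (2.4) gives

$$\gamma=db=\sum_{j\in B}\bar x_ju_j^tv_j\le\Big(\sum_{j\in B}(\bar x_ju_j^t)^2\Big)^{1/2}. \tag{14.1}$$

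The right side tends to zero. By Lemma 1.1, $v_j\to0$ for $j\notin J$, uniformly over these working sets. Since $\lambda\le\sqrt n$, no such $j$ blocks when $t$ is large. Only members of $J\setminus B$ can be added. Q.E.D.

We have not proved a polynomial bound on the number of major iterations, nor a bound on the working sets that is independent of $n$. Theorem 3 also does not cover the step of nine-tenths of the way to the boundary mentioned in [2], although Theorems 1 and 2 do. For steps beyond two-thirds, the primal estimates can fail to converge even when all constraints are used, as Hall and Vanderbei [5] showed.
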